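# A Short Convergence Proof for Distributed Optimal Variational GNE Seeking With a Corrected Gradient Step

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper revisits the theorem of He and Wang on distributed seeking of an optimal variational generalized Nash equilibrium (v-GNE) in merely monotone games. The theorem is false as printed: in a two-agent game satisfying all its assumptions, the strategies converge to a non-optimal equilibrium. The cause is that the gradient is Euclidean, whereas the proximal operator is nonexpansive in the norm of the preconditioner. Taking the gradient in that norm keeps the algorithm distributed. For this corrected algorithm, the full conclusion is proved for monotone games with symmetric linear coupling, compact convex local sets, a strictly feasible affine constraint and a connected graph. The preconditioner must be positive definite, and the decay steps must vanish and be non-summable. The proof consists of a compactness argument and one descent inequality. It uses no convergence theorem for the hybrid steepest descent method, no bound on the iterates, no Lipschitz gradient and no square summability.**

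***Index Terms*—Distributed algorithms, equilibrium selection, generalized Nash equilibrium, hybrid steepest descent, monotone games.**

## I. Introduction

A monotone game with shared constraints may have a continuum of variational generalized Nash equilibria (v-GNEs). It is then natural to look for one that minimizes a convex evaluation function $\phi$, using only communication between neighbors.

Benenati, Ananduta and Grammatico [2], [3] approached this problem by the hybrid steepest descent method (HSDM). For linearly coupled costs, He and Wang [1] proposed the distributed iteration

$$\varpi^{k+1}=\mathcal T\varpi^k-\mu_k\nabla\phi(\mathcal T\varpi^k) \tag{1}$$

where $\mathcal T$ is a proximal point operator with a preconditioner $\Gamma$, of the kind developed in [4], [5]. Their main result [1, Theorem 1] asserts that the distance from $\varpi^k$ to the minimizers of $\phi$ over $\mathrm{fix}(\mathcal T)$ tends to zero.

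The available proofs of such results rest on general HSDM theory. The proof in [1] ends by invoking a theorem of Ogura and Yamada [6]. The work in [3] shows that its operator is quasi-shrinking, bounds the iterates separately, and then invokes [7, Theorem 5]. The same theorem is used in [8], where a modified operator confines the fixed points to a ball. A direct analysis of a related method, for strongly monotone selection criteria, is given in [9]. It first establishes boundedness and asymptotic feasibility, the latter through a shrinkage function.

The aim here is a short proof that needs none of these steps. However, the printed statement cannot be proved, because it is false. The operator $\mathcal T$ is nonexpansive for the $\Gamma$-inner product, and the gradient of $\phi$ for that inner product is $\Gamma^{-1}\nabla\phi$. The HSDM associated with $\mathcal T$ is therefore

$$\varpi^{k+1}=\mathcal T\varpi^k-\mu_k\Gamma^{-1}\nabla\phi(\mathcal T\varpi^k). \tag{2}$$

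Under Assumptions 1–5 below and $\Gamma\succ0$, the contributions are as follows:

1) The conclusion of [1, Theorem 1] is proved for (2), for the whole primal-dual sequence (Theorem 1). A single inequality gives feasibility and optimality together. Iteration (2) needs the same communication as (1), and $\Gamma$ is never inverted.

2) The same argument covers the relaxed version of (2) for every relaxation parameter in $(0,2)$ (Theorem 2). The range in [1, Theorem 2] is $(0,3/2)$.

3) An explicit example refutes both theorems of [1] as printed (Proposition 1). Iteration (1) does still approach the set of equilibria (Proposition 2).

Several ingredients are borrowed. The two-case argument that ends our proof is the classical one for subgradient methods with divergent step sums [10], [11]. Related arguments appear for hierarchical minimization in [12], [13], and for alternating optimality and feasibility steps in [14]. A vanishing term inside a proximal step is studied in [12], and the forward-backward reading of the HSDM is noted in [15]. Bounding multipliers by a Slater point is standard. The simplification comes from Lemma 4, which holds on the whole space and so lets the classical argument apply directly.

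Section II collects preliminaries, and Section III states the game and the algorithm. Section IV contains the proof, Section V treats relaxation, and Section VI examines iteration (1). Section VII concludes.

## II. Preliminary

### A. Notations

The Euclidean inner product is $\langle\cdot,\cdot\rangle$, and $\mathrm{col}(\cdot)$ stacks vectors. Inequalities between vectors are componentwise. For symmetric $\Gamma\succ0$, let $\langle u,v\rangle_\Gamma=\langle\Gamma u,v\rangle$, with norm $\|\cdot\|_\Gamma$. The distance $\mathrm{dist}$ to a set is measured in this norm, a choice that does not affect convergence to zero. The largest absolute row sum of a matrix is written $\|\cdot\|_\infty$.

### B. Operator Theory

A set-valued operator $M$ is monotone if $\langle r-r',z-z'\rangle\ge0$ whenever $r\in Mz$ and $r'\in Mz'$. Zeros and fixed points are denoted by $\mathrm{zer}$ and $\mathrm{fix}$. The normal cone of a nonempty closed convex set $\Theta$ is $N_\Theta$, and it is empty outside $\Theta$. The normal cone of a nonnegative orthant is written $N_+$, and its elements are nonpositive.

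We use the following textbook facts about a convex function $f:\mathbb R^n\to\mathbb R$ [16, Sections 23–25, 27, 28].

(F1) The function $f$ is continuous, and $\partial f$ is nonempty-valued and bounded on bounded sets. Both $\partial f$ and $N_\Theta$ are monotone and have closed graphs.

(F2) A point $x$ minimizes $f$ on $\Theta$ if and only if $0\in\partial f(x)+N_\Theta(x)$.

(F3) Suppose $A\hat x<b$ for some $\hat x\in\Theta$. If $x$ minimizes $f$ on $\{y\in\Theta: Ay\le b\}$, then some $\lambda$ satisfies $0\in\partial f(x)+N_\Theta(x)+A^T\lambda$ and $0\in b-Ax+N_+(\lambda)$.

### C. Graph Theory

Consider a connected undirected graph on $\mathcal I=\{1,\dots,N\}$ with weights $w_{ij}\ge0$, degrees $d_i=\sum_jw_{ij}$ and Laplacian $L$. Put $L_m=L\otimes I_m$. The kernel of $L_m$ consists of the vectors with $N$ equal blocks. Its range is the orthogonal complement of the kernel, namely the vectors whose blocks sum to zero.

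## III. Game Formulation & Distributed Algorithm

### A. Game Formulation

Agent $i\in\mathcal I$ chooses $x_i\in\Theta_i\subset\mathbb R^{n_i}$ and pays

$$J_i(x)=\ell_i(x_i)+\sum_{j\ne i}\langle C_{ij}x_j,x_i\rangle. \tag{3}$$

The agents share the constraint $Ax\le b$, where $A=[A_1,\dots,A_N]$ and $b=\sum_ib_i\in\mathbb R^m$. Let $\Theta=\prod_i\Theta_i$ and $\ell(x)=\sum_i\ell_i(x_i)$, and let $C=[C_{ij}]$ with $C_{ii}=0$. The game mapping is $F(x)=\partial\ell(x)+Cx$.

*Assumption 1:* Each $\ell_i:\mathbb R^{n_i}\to\mathbb R$ is convex, and each $\Theta_i$ is nonempty, compact and convex. Some $\hat x\in\Theta$ satisfies $A\hat x<b$.

*Assumption 2:* $C=C^T$, and $F$ is monotone on $\Theta$.

*Definition 1:* A point $x$ is a v-GNE if, for some $\lambda\in\mathbb R^m$,

$$0\in F(x)+N_\Theta(x)+A^T\lambda,\qquad 0\in b-Ax+N_+(\lambda). \tag{4}$$

It is optimal if it minimizes $\phi$ among all v-GNEs.

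*Assumption 3:* $\phi(x)=\sum_i\phi_i(x_i)$, where each $\phi_i:\mathbb R^{n_i}\to\mathbb R$ is convex and differentiable.

### B. Distributed Optimal Equilibrium Seeking

Each agent observes the strategies that enter its cost. It also exchanges a multiplier $\lambda_i\in\mathbb R^m$ and an auxiliary variable $\sigma_i\in\mathbb R^m$ over a graph with weights $w_{ij}$.

*Assumption 4:* This graph is undirected and connected.

*Assumption 5:* $\mu_k\ge0$, $\mu_k\to0$ and $\sum_k\mu_k=\infty$.

**Algorithm 1** Optimal v-GNE Seeking With the Corrected Gradient Step

Start from any $x_i^0,\sigma_i^0,\lambda_i^0$ and from $h_i^0=0$. At iteration $k$, agent $i$ computes:

1: $x_i^{k+1}=\arg\min_{y\in\Theta_i}\Big\{\ell_i(y)+\frac{\gamma_i}2\|y-x_i^k\|^2+\big\langle y,\ \sum_{j\ne i}C_{ij}x_j^k+A_i^T\lambda_i^k+h_i^k\big\rangle\Big\}$

2: $\sigma_i^{k+1}=\sigma_i^k+\beta_i\sum_jw_{ij}(\lambda_i^k-\lambda_j^k)$

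3: $\lambda_i^{k+1}=\mathrm{proj}_{\mathbb R^m_+}\Big(\lambda_i^k+\delta_i\big[A_i(2x_i^{k+1}-x_i^k)-b_i-\sum_jw_{ij}(2\sigma_i^{k+1}-\sigma_i^k-2\sigma_j^{k+1}+\sigma_j^k)\big]\Big)$

4: $h_i^{k+1}=\mu_k\nabla\phi_i(x_i^{k+1})$

In [1], the vector $h_i^{k+1}$ is subtracted from the strategy. Here it enters the next local problem as a price.

The constant step-sizes may be chosen locally, by the rule

$$\gamma_i>\sum_{j\ne i}\|C_{ij}\|_\infty+\|A_i^T\|_\infty,\qquad \beta_i^{-1}>2d_i,\qquad \delta_i^{-1}>2d_i+\|A_i\|_\infty. \tag{5}$$

*Remark 1:* Monotonicity of $F$ is the standing hypothesis of [1], although it is missing from the numbered assumptions there. Slater's condition is read in its usual strict sense. The hypotheses of [1] that $\nabla\phi$ is Lipschitz and that $\sum_k\mu_k^2<\infty$ are dropped.

Two misprints are also repaired. The sign of $b_i$ in step 3 is the one dictated by the operator in [1, (12)]. The first bound in (5) has $A_i^T$ in place of $A_i$, as diagonal dominance requires.

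## IV. Algorithm Development & Convergence Analysis

### A. Algorithm Development

Let $\mathfrak A=\mathrm{diag}(A_i)$ and $\bar b=\mathrm{col}(b_i)$. Let $\bar\gamma=\mathrm{diag}(\gamma_iI_{n_i})$, $\bar\beta=\mathrm{diag}(\beta_iI_m)$ and $\bar\delta=\mathrm{diag}(\delta_iI_m)$. For $z=\mathrm{col}(x,\sigma,\lambda)$ with $\sigma,\lambda\in\mathbb R^{Nm}$, define, as in [1],

$$\Gamma=\begin{bmatrix}\bar\gamma-C&0&-\mathfrak A^T\\0&\bar\beta^{-1}&L_m\\-\mathfrak A&L_m&\bar\delta^{-1}\end{bmatrix},\qquad \mathcal T_ez=\begin{bmatrix}F(x)+N_\Theta(x)+\mathfrak A^T\lambda\\-L_m\lambda\\N_+(\lambda)+\bar b-\mathfrak Ax+L_m\sigma\end{bmatrix}. \tag{6}$$

Write $\phi(z)=\phi(x)$, so that $\nabla\phi(z)=\mathrm{col}(\nabla\phi(x),0,0)$.

Under (5), $\Gamma$ is symmetric and strictly diagonally dominant with positive diagonal, so $\Gamma\succ0$. From now on we suppose only Assumptions 1–5 and $\Gamma\succ0$.

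*Lemma 1:* For each $\varpi$ there is a unique point $\mathcal T\varpi$ such that

$$\Gamma(\varpi-\mathcal T\varpi)\in\mathcal T_e(\mathcal T\varpi). \tag{7}$$

Its $x$-component lies in $\Theta$, and $\mathrm{fix}(\mathcal T)=\mathrm{zer}(\mathcal T_e)$. For Algorithm 1, put

$$u^k=\mathrm{col}(x^k,\sigma^k,\lambda^k),\qquad \varpi^k=u^k-\Gamma^{-1}\mathrm{col}(h^k,0,0). \tag{8}$$

Then $\varpi^0=u^0$, $u^{k+1}=\mathcal T\varpi^k$, and $(\varpi^k)$ satisfies (2).

*Proof:* With $z=\mathcal T\varpi$, inclusion (7) reads

$$\Gamma\varpi\in(\Gamma+\mathcal T_e)z=\begin{bmatrix}\bar\gamma x+\partial\ell(x)+N_\Theta(x)\\ \bar\beta^{-1}\sigma\\ \bar\delta^{-1}\lambda+N_+(\lambda)+\bar b-2\mathfrak Ax+2L_m\sigma\end{bmatrix}.$$

By (F2), the first row determines $x$ as the minimizer of a strongly convex function on $\Theta$. The second row determines $\sigma$, and the third then determines $\lambda$ as a projection. Uniqueness and (7) give $\mathrm{fix}(\mathcal T)=\mathrm{zer}(\mathcal T_e)$.

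For $\Gamma\varpi^k=\Gamma u^k-\mathrm{col}(h^k,0,0)$, the three rows are steps 1–3. Step 4 and (8) then give (2). ■

*Lemma 2:* The operator $\mathcal T_e$ is monotone, has a closed graph and has a zero. The $x$-components of its zeros are exactly the v-GNEs.

*Proof:* The operator is the sum of the monotone map $\mathrm{col}(F(x)+N_\Theta(x),\,0,\,N_+(\lambda)+\bar b)$ and a skew-symmetric linear map. Its graph is closed by (F1).

By the description of the range of $L_m$, for every $x$ there is a vector $\sigma(x)$ with

$$\bar b-\mathfrak Ax+L_m\sigma(x)=\tfrac1N\mathbf 1_N\otimes(b-Ax). \tag{9}$$

So if $(x,\lambda)$ solves (4), then $\mathrm{col}(x,\sigma(x),\mathbf 1_N\otimes\lambda)$ is a zero. Conversely, at a zero the second row makes the local multipliers equal. The first row and the sum of the blocks of the third row then give (4).

For existence, let $x$ minimize the continuous function $P(y)=\ell(y)+\frac12\langle Cy,y\rangle$ on the compact feasible set. For feasible $y$ and $t\in(0,1]$,

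$$0\le\frac{P(x+t(y-x))-P(x)}t\le\ell(y)-\ell(x)+\langle Cx,y-x\rangle+O(t).$$

Hence $x$ minimizes $\ell+\langle Cx,\cdot\rangle$ on the feasible set, and (F3) gives (4). ■

As in [1, (22)], the target set is

$$\Theta^*=\{z\in\mathrm{fix}(\mathcal T):\phi(z)=\phi^*\},\qquad \phi^*=\inf_{\mathrm{fix}(\mathcal T)}\phi .$$

### B. Convergence Analysis

Let $K=\{0\}\times\mathrm{Ker}(L_m)\times\{0\}$. Translation by an element of $K$ leaves $\mathcal T_e$, $\phi$ and $\Theta^*$ unchanged.

*Lemma 3:* Let $r^\nu\in\mathcal T_ez^\nu$ and $r^\nu\to0$. After each $z^\nu$ is translated by a suitable element of $K$, a subsequence converges to a zero of $\mathcal T_e$.

*Proof:* Write $z^\nu=\mathrm{col}(x^\nu,\sigma^\nu,\lambda^\nu)$ and $r^\nu=\mathrm{col}(r_1^\nu,r_2^\nu,r_3^\nu)$. Translate so that $\sigma^\nu\in\mathrm{Range}(L_m)$. The graph of $\mathcal T_e$ is closed and $x^\nu\in\Theta$, so it suffices to bound $\sigma^\nu$ and $\lambda^\nu$.

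The third row of $\mathcal T_e$ gives $L_m\sigma^\nu\ge r_3^\nu+\mathfrak Ax^\nu-\bar b$. The entries of $L_m\sigma^\nu$ are thus bounded below. They sum to zero, so they are bounded. Since $L_m$ is injective on its range, $\sigma^\nu$ is bounded.

Let $s=\frac1N\mathbf 1_N\otimes(b-A\hat x)>0$ and pick $\hat v\in F(\hat x)$. By (9), $\mathrm{col}(\hat v,0,s)\in\mathcal T_e\,\mathrm{col}(\hat x,\sigma(\hat x),0)$. Monotonicity gives

$$\langle s-r_3^\nu,\lambda^\nu\rangle\le\langle r_1^\nu-\hat v,x^\nu-\hat x\rangle+\langle r_2^\nu,\sigma^\nu-\sigma(\hat x)\rangle .$$

The right-hand side is bounded, $\lambda^\nu\ge0$, and eventually $s-r_3^\nu\ge s/2$. Hence $\lambda^\nu$ is bounded. ■

Applying Lemma 3 to a sequence of zeros with $\phi(z^\nu)\to\phi^*$ shows that $\Theta^*\ne\emptyset$.

The next lemma is the key step. Away from $\Theta^*$, either $\mathcal T$ moves the point or the value of $\phi$ is too high, and this holds uniformly over the whole space.

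*Lemma 4:* For every $\varepsilon>0$ there is $\tau>0$ such that

$$\|\varpi-\mathcal T\varpi\|_\Gamma^2+2\mu\big(\phi(\mathcal T\varpi)-\phi^*\big)\ge2\tau\mu \tag{10}$$

whenever $\mathrm{dist}(\varpi,\Theta^*)\ge\varepsilon$ and $0\le\mu\le\tau$.

*Proof:* Suppose the claim fails for $\tau=1/\nu$, $\nu=1,2,\dots$. Then there are points $v^\nu$ with $\mathrm{dist}(v^\nu,\Theta^*)\ge\varepsilon$ and numbers $t_\nu\in[0,1/\nu]$ such that $z^\nu=\mathcal Tv^\nu$ satisfies

$$\|v^\nu-z^\nu\|_\Gamma^2<2t_\nu\big(\phi^*+1/\nu-\phi(z^\nu)\big).$$

The right-hand side is positive, so $\phi(z^\nu)<\phi^*+1/\nu$. It also tends to zero, because $\phi$ is bounded on $\Theta$. Thus $v^\nu-z^\nu\to0$.

By (7) and Lemma 3, a subsequence of $z^\nu$ converges, up to translations in $K$, to a zero $z$ of $\mathcal T_e$. Since $\phi(z)\le\phi^*$, we have $z\in\Theta^*$. Along this subsequence $\mathrm{dist}(v^\nu,\Theta^*)\to0$, a contradiction. ■

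*Theorem 1:* Let Assumptions 1–5 hold and let $\Gamma\succ0$, as is the case under (5). From any initial point, iteration (2) and the states $u^k$ of Algorithm 1 satisfy

$$\lim_{k\to\infty}\mathrm{dist}(\varpi^k,\Theta^*)=\lim_{k\to\infty}\mathrm{dist}(u^k,\Theta^*)=0 .$$

*Proof:* Put $z^k=\mathcal T\varpi^k$, $g^k=\Gamma^{-1}\nabla\phi(z^k)$ and $a_k=\mathrm{dist}(\varpi^k,\Theta^*)^2$. The $x$-component of $z^k$ lies in $\Theta$, so $\phi(z^k)$ is bounded and $\|g^k\|_\Gamma\le G$ for some constant $G$.

Let $p\in\Theta^*$. Monotonicity with (7), and convexity of $\phi$, give respectively

$$\langle\varpi^k-z^k,z^k-p\rangle_\Gamma\ge0,\qquad \langle g^k,z^k-p\rangle_\Gamma\ge\phi(z^k)-\phi^*. \tag{11}$$

The first inequality implies

$$\|z^k-p\|_\Gamma^2\le\|\varpi^k-p\|_\Gamma^2-\|\varpi^k-z^k\|_\Gamma^2. \tag{12}$$

Expand $\|\varpi^{k+1}-p\|_\Gamma^2=\|z^k-p-\mu_kg^k\|_\Gamma^2$, insert (11) and (12), and take the infimum over $p$. This yields

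$$a_{k+1}\le a_k-\Big[\|\varpi^k-z^k\|_\Gamma^2+2\mu_k\big(\phi(z^k)-\phi^*\big)\Big]+G^2\mu_k^2. \tag{13}$$

Fix $\varepsilon>0$ and take $\tau$ from Lemma 4. Since $\mu_k\to0$, there is $k_0$ such that for all $k\ge k_0$,

$$a_{k+1}\le\begin{cases}a_k-\tau\mu_k&\text{if }a_k\ge\varepsilon^2,\\ 2\varepsilon^2&\text{if }a_k<\varepsilon^2.\end{cases} \tag{14}$$

The first case follows from (10) and (13) once $\mu_k\le\tau$ and $G^2\mu_k\le\tau$. The second follows because (13) gives $a_{k+1}\le a_k+O(\mu_k)$.

As $\sum_k\mu_k=\infty$, the second case occurs at some $k\ge k_0$. From then on, (14) keeps $a_k\le2\varepsilon^2$. Since $\varepsilon$ is arbitrary, $a_k\to0$. Finally, $u^{k+1}=z^k$, so (12) gives $\mathrm{dist}(u^{k+1},\Theta^*)^2\le a_k$. ■

*Remark 2:* Both inequalities in (11) must hold in the same inner product, and this is where the factor $\Gamma^{-1}$ is needed. The HSDM theorem of [6] cannot be applied to (1) in the Euclidean norm instead. For $N\ge2$, the $\sigma$-component of $\mathcal T$ is the linear map $(\sigma,\lambda)\mapsto\sigma+\bar\beta L_m\lambda$, whose Euclidean norm exceeds one. That theorem also assumes a bounded fixed point set, whereas $\mathrm{fix}(\mathcal T)$ contains translates of $K$.

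## V. Accelerations

With the corrected gradient, the relaxed iteration [1, (30)] becomes

$$\varpi^{k+1}=(1-\eta)\varpi^k+\eta\mathcal T\varpi^k-\mu_k\Gamma^{-1}\nabla\phi(\mathcal T\varpi^k). \tag{15}$$

It also has a distributed implementation.

**Algorithm 2** Relaxed Version of Algorithm 1

1: Apply steps 1–3 of Algorithm 1 to $(u^k,h^k)$. Call the output $z^k$, and call its $x$-component $y^k$.

2: $u^{k+1}=(1-\eta)u^k+\eta z^k$

3: $h_i^{k+1}=(1-\eta)h_i^k+\mu_k\nabla\phi_i(y_i^k)$

Define $\varpi^k$ by (8). As in Lemma 1, $z^k=\mathcal T\varpi^k$, and (15) follows.

*Theorem 2:* Under the hypotheses of Theorem 1, for every $\eta\in(0,2)$, both $\mathrm{dist}(\varpi^k,\Theta^*)$ and $\mathrm{dist}(u^k,\Theta^*)$ tend to zero along Algorithm 2.

*Proof:* Keep the notation of the preceding proof. Set $\theta=\eta(2-\eta)>0$, $e_k=\|\varpi^k-z^k\|_\Gamma$ and $v^k=(1-\eta)\varpi^k+\eta z^k$. Since $\|v^k-z^k\|_\Gamma\le e_k$, (11) gives

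$$\|v^k-p\|_\Gamma^2\le\|\varpi^k-p\|_\Gamma^2-\theta e_k^2,\qquad \langle g^k,v^k-p\rangle_\Gamma\ge\phi(z^k)-\phi^*-Ge_k .$$

Expand $\|v^k-p-\mu_kg^k\|_\Gamma^2$ and use $2G\mu_ke_k\le\frac\theta2e_k^2+\frac2\theta G^2\mu_k^2$ to obtain

$$a_{k+1}\le a_k-\Big[\tfrac\theta2e_k^2+2\mu_k\big(\phi(z^k)-\phi^*\big)\Big]+\big(1+\tfrac2\theta\big)G^2\mu_k^2 .$$

If $a_k\ge\varepsilon^2$ and $k$ is large, Lemma 4 with $\mu=2\mu_k/\theta$ bounds the bracket below by $2\tau\mu_k$. So (14) holds again, and $a_k\to0$. Finally, $|1-\eta|<1$ and $\mu_k\nabla\phi(y^k)\to0$ imply $h^k\to0$. Hence $u^k-\varpi^k\to0$. ■

## VI. The Uncorrected Iteration

We now show that a correction is necessary, and then record what remains true for (1). Theorems 1 and 2 do not depend on this section.

*Proposition 1:* There is a monotone game satisfying all the assumptions and step-size conditions of [1], with strongly convex $\phi$, in which the strategies of [1, Algorithms 1 and 2] converge to a non-optimal v-GNE.

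*Proof:* Take two agents with $\Theta_i=[-5,5]$, $A_i=0$, $b_i=1$, $w_{12}=1$, and

$$J_1=x_1^2-x_1x_2,\qquad J_2=\tfrac14x_2^2-x_1x_2,\qquad \phi(x)=\tfrac12\|x-q\|^2,\quad q=(5,-4).$$

Let $\gamma_i=2$, $\beta_i=\delta_i=1/4$, $\mu_k=1/(k+1)$ and $x^0=0$. These data satisfy the assumptions of [1] and of this paper, as well as (5) and [1, (24)]. Because $A_i=0$, the misprints in Remark 1 do not affect the strategies.

Here $F$ is the gradient of the convex function $(x_1-x_2/2)^2$. The v-GNEs are therefore the points of $\Theta$ with $x_2=2x_1$. The unique optimal one is $(-3/5,-6/5)$.

Without the bounds $\Theta_i$, the proximal step in line 2 of either algorithm of [1] is

$$x\mapsto\Big(\frac{2x_1+x_2}{4},\ \frac{2x_1+4x_2}{5}\Big).$$

It maps $tq$ to $0.3\,tq$, which lies in $\Theta$ when $|t|\le1$. Put $\rho=1-0.7\eta$, where $\eta\in(0,3/2)$ for [1, Algorithm 2] and $\eta=1$ for [1, Algorithm 1]. Then $|\rho|<1$, and induction gives $x^k=t_kq$ with

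$$t_{k+1}=(1-\mu_k)\rho\,t_k+\mu_k,\qquad |t_k|\le1 .$$

Since $|t_{k+1}|\le|\rho||t_k|+\mu_k$, we get $t_k\to0$. Thus $x^k\to(0,0)$, which is a v-GNE but not the optimal one. ■

*Proposition 2:* Under the hypotheses of Theorem 1, iteration (1) satisfies $\mathrm{dist}(\varpi^k,\mathrm{fix}(\mathcal T))\to0$. In particular, it approaches $\Theta^*$ if $\phi$ is constant on the set of v-GNEs.

*Proof:* We use a shrinking argument in the spirit of [6], [7]. Let $D=\mathrm{dist}(\cdot,\mathrm{fix}(\mathcal T))$. By (7) and monotonicity, $\mathcal T$ is nonexpansive in $\|\cdot\|_\Gamma$, so $D(\mathcal T\varpi)\le D(\varpi)$ for all $\varpi$.

Fix $\varepsilon>0$. Lemma 4 for the zero evaluation function, together with (12), gives $\kappa>0$ such that $D(\mathcal Tv)\le\varepsilon-\kappa$ whenever $D(v)=\varepsilon$. If $D(\varpi)\ge\varepsilon$, let $v$ be the point with $D(v)=\varepsilon$ on the segment from $\varpi$ to a nearest fixed point. Then

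$$D(\mathcal T\varpi)\le\|\varpi-v\|_\Gamma+D(\mathcal Tv)\le D(\varpi)-\kappa .$$

The gradient term in (1) tends to zero. So for large $k$, $D(\varpi^{k+1})\le D(\varpi^k)-\kappa/2$ if $D(\varpi^k)\ge\varepsilon$, and $D(\varpi^{k+1})\le2\varepsilon$ otherwise. The argument following (14) completes the proof. ■

## VII. Conclusion

The Euclidean iteration of [1] approaches the equilibrium set but may select the wrong equilibrium. Moving the gradient of the evaluation function into the local proximal problem repairs this with no extra communication. Under Assumptions 1–5 and $\Gamma\succ0$, the corrected algorithm and its relaxed version approach the optimal set. The proof needs only the uniform estimate (10) and the descent inequality (13). Since (10) is obtained by compactness, it gives no rate of convergence.
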